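# The Sharp Constant for Passing from Implicit Multifunctions to Implicit Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The implicit multifunction theorem of Ledyaev and Zhu solves $F(x,p)=0$ under a lower bound $\sigma$ on coderivatives, but it gives no solution depending continuously on $p$. Let $x$ range over a Hilbert space and let $F$ be single-valued, continuous and $L$-Lipschitz in $x$. We prove that a continuous local solution exists when $L/\sigma<\sqrt2$. Our main example shows that $\sqrt2$ is best possible, even for mappings that are metrically regular everywhere. It is a Lipschitz quotient mapping from $\mathbb R^8$ onto $\mathbb R^6$ with no continuous right inverse near the origin, although its Lipschitz and regularity moduli at the origin have product $\sqrt2$. For mappings between finite dimensional Euclidean spaces with product at most $\kappa\in(1,\sqrt2)$, we show that the best Hölder exponent guaranteed for a local right inverse is positive and equals $1-\Theta(\kappa-1)$.

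**Key Words.** Nonsmooth analysis, coderivatives, implicit function theorem, continuous selections, open covering, metric regularity, Lipschitz quotient mappings.

**AMS subject classification:** 49J53, 26B10, 54C65.

## 1 Introduction

This paper concerns the solution sets
$$G(p):=\{x: F(x,p)=0\} \tag{1}$$
of a nonsmooth equation with a parameter $p$ in a metric space. Ledyaev and Zhu [11, Theorem 3.6] assume that the partial coderivatives of $F$ are bounded below by $\sigma>0$ at points which are not solutions. Near a given solution they conclude that $G(p)\ne\emptyset$ and
$$d(x,G(p))\le \|F(x,p)\|/\sigma. \tag{2}$$
They also compute the coderivative of $G$. One conclusion of the classical theorem is still missing, namely a continuous function $s$ with $s(p)\in G(p)$. We determine how far it can be recovered from $\sigma$ and the Lipschitz constant $L$ of $F(\cdot,p)$, when $x$ lies in a Hilbert space and $F$ is continuous.

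The critical value of $\kappa=L/\sigma$ turns out to be $\sqrt2$. Below it a continuous implicit function exists, together with a continuous version of (2) (Theorem 3.4). At $\kappa=\sqrt2$ it may not exist (Example 3.6). That example is elementary, but it exploits the absence of any condition on the solution set itself.

Our main result, Theorem 4.4, shows that metric regularity at every point does not raise the threshold. It gives a mapping from $\mathbb R^8$ onto $\mathbb R^6$ with no continuous right inverse near $0$. Its global ratio of constants can be taken arbitrarily close to $\sqrt2$, and its limiting ratio at $0$ equals $\sqrt2$.

Below the threshold there is still a loss of regularity. For mappings between finite dimensional Euclidean spaces, the best Hölder exponent guaranteed for a local right inverse falls short of $1$ by an amount comparable to $\kappa-1$, with absolute constants (Corollary 5.3). In particular, no bound $\kappa>1$ guarantees a Lipschitz right inverse.

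Estimate (2) has been extended in many directions; see for example [4, 9, 15]. Selection theorems have required further structure. The theorem of Bartle and Graves [2] treats linear surjections, and Dontchev [6] treats perturbations of mappings with locally convex inverse images. Arutyunov, Izmailov and Zhukovskiy [1] obtain continuous selections in finite dimensions when all matrices in the Clarke Jacobian have full rank. Our hypotheses do not imply that condition (Remark 3.7).

The closest earlier results come from metric geometry. Rong and Xu [16] (see also [17, Proposition 1.6] and [18]) construct retractions onto the fibers, and hence local right inverses, for mappings from finite dimensional Alexandrov spaces to Riemannian manifolds. They need a ratio of at most about $1.048$. In the other direction, the standard obstruction is the winding map $re^{it}\mapsto re^{2it}$, whose ratio is $2$ (see [3]). Maleva [12] showed that a smaller ratio forces a Lipschitz quotient self-map of the plane to be a homeomorphism. We know of no published obstruction with ratio below $2$. For Euclidean domains, our results close the gap between $1.048$ and $2$.

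Several of our tools are borrowed. The iteration giving a continuous solution is Michael's argument for paraconvex sets [14], and the Hölder estimate uses a regularization of Lasry–Lions type [10]. The main example starts from the saddle $|x_2|-|x_1|$, which has ratio $\sqrt2$ and disconnected level sets; see Maleva [13] for the relation between these two features in the plane. We use the saddle to attach a small handle to a flat level surface in $\mathbb R^3$. We then move handles with the parameter so that no continuous solution can avoid all of them. This last step uses unstable values from dimension theory [8]. The second example uses the familiar flat snowflake curves (see [5]).

Section 2 collects notation and preliminary facts. Section 3 proves the implicit function theorems. Section 4 contains the main example, and Section 5 treats the Hölder exponent.

## 2 Notation and Preliminaries

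Throughout, $X$ is a real Hilbert space, $(P,\rho)$ is a metric space, and $B_t(x)$ is a closed ball. The spaces $\mathbb R^n$ and their products carry Euclidean norms.

As in [11], we write $\xi\in\partial_Ff(x)$ if $f-g$ has a local minimum at $x$ for some $C^1$ function $g$ with $g'(x)=\xi$. Let $\delta_S$ be the indicator function of a set $S$. For a continuous mapping $h$, the relation $x^*\in D^*h(x)(y^*)$ means that $(x^*,-y^*)\in\partial_F\delta_{\operatorname{Graph}h}(x,h(x))$.

We use two known results. The first is from [7], and the second is stated in [11, Theorem 2.4].

**Theorem 2.1** (Ekeland's Principle). *Let $f$ be continuous and bounded below on a closed set $S\subset X$, let $x\in S$ and let $a>0$. Then some $v\in S$ satisfies $f(v)+a\|v-x\|\le f(x)$ and minimizes $f+a\|\cdot-v\|$ over $S$.*

**Theorem 2.2** (Fuzzy Sum Rule). *Let $f_1,\dots,f_N$ be lower semicontinuous functions on a Banach space with a Fréchet-smooth Lipschitz bump function. Suppose that their sum has a finite local minimum at $v$ and that at most one of them fails to be Lipschitz near $v$. Then for each $\varepsilon>0$ there are $v_j\in B_\varepsilon(v)$ and $\xi_j\in\partial_Ff_j(v_j)$ with $\|\sum_j\xi_j\|<\varepsilon$.*

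For an equation, the coderivative condition controls the increase of the residual as well as its decrease. This leads to the following notion.

**Definition 2.3.** Let $\Omega\subset X$ be open. A Lipschitz function $f:\Omega\to[0,\infty)$ satisfies *condition $(S_\sigma)$* if
$$f(x)>0,\quad \xi\in\partial_Ff(x)\cup\partial_F(-f)(x)\quad\Longrightarrow\quad\|\xi\|\ge\sigma.$$

It suffices for $(S_\sigma)$ that, at each $x$ with $f(x)>0$ and for both signs,
$$\limsup_{u\to x}\frac{\pm(f(u)-f(x))}{\|u-x\|}\ge\sigma. \tag{3}$$

**Lemma 2.4.** *Let $f$ satisfy $(S_\sigma)$ and let $B_t(x)\subset\Omega$, where $\sigma,t>0$.*

(a) *If $f(x)<\sigma t$, then $f$ has a zero $v$ with $\|v-x\|<t$.*

(b) *If $f(x)>0$, then $\sup_{B_t(x)}f\ge f(x)+\sigma t$.*

**Proof.** (a) Choose $a<\sigma$ with $f(x)<at$ and apply Theorem 2.1 on $B_t(x)$. The resulting point $v$ satisfies $\|v-x\|<t$. By Theorem 2.2, $f$ has subgradients of norm less than $\sigma$ at points arbitrarily close to $v$. Hence $f(v)=0$.

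(b) Otherwise $\sup_{B_t(x)}f<f(x)+at$ for some $a\in(0,\sigma)$. Theorem 2.1, applied to $-f$, gives $v$ with $f(v)\ge f(x)+a\|v-x\|$. Thus $f(v)>0$ and $\|v-x\|<t$. Theorem 2.2 now gives subgradients of $-f$ near $v$ that contradict $(S_\sigma)$. ■

Let $\Phi$ map an open subset of $X$ into a Banach space. We say that $\Phi$ *covers with rate $\sigma$ on $\Omega$* if
$$\operatorname{int}B_{\sigma t}(\Phi(x))\subset\Phi(B_t(x))\quad\text{whenever }B_t(x)\subset\Omega.$$
A Lipschitz mapping that covers with a positive rate on all of $X$ is a *Lipschitz quotient mapping* [3]. Define
$$\operatorname{cond}(\Phi,\bar x):=\inf L/\sigma,$$
the infimum being over all $L,\sigma>0$ such that $\Phi$ is $L$-Lipschitz and covers with rate $\sigma$ on some neighborhood of $\bar x$. This is the product of the Lipschitz modulus and the modulus of metric regularity at $\bar x$.

Call $\psi:\mathbb R^n\to\mathbb R$ *$(L,\sigma)$-regular* if it is $L$-Lipschitz and
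$$[\psi(x)-\sigma t,\psi(x)+\sigma t]\subset\psi(B_t(x))\quad\text{for all }x\text{ and }t>0.$$
For an $L$-Lipschitz $\psi$ this is equivalent to (3) holding at every point. For the nontrivial implication, apply Lemma 2.4(b) to $M\pm\psi$ on a bounded set, with $M$ large, and use compactness and the intermediate value theorem. By (3), such a function satisfies $\|x^*\|\ge\sigma|y^*|$ for all $x$ and all $x^*\in D^*\psi(x)(y^*)$. Translations and the rescalings $\psi\mapsto r\psi(\cdot/r)$ preserve $(L,\sigma)$-regularity.

**Lemma 2.5.** *Let $O\subset\mathbb R^k$ be open, let $\sigma\le1\le L$ and let $F:\mathbb R^n\times O\to\mathbb R$. Suppose that every $F(\cdot,p)$ is $(L,\sigma)$-regular and every $F(x,\cdot)$ is $\delta$-Lipschitz. Then*
$$\Phi(x,p):=(F(x,p),p)$$
*is $(L+\delta)$-Lipschitz and covers with rate $\sigma/(1+\delta)$ on $\mathbb R^n\times O$.*

**Proof.** The Lipschitz bound follows from the triangle inequality. Given $(x,p)$ and a target $(y',p')$ with $p'\in O$, there is $x'$ with $F(x',p')=y'$ and
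$$\sigma\|x'-x\|\le|y'-F(x,p)|+\delta\|p'-p\|.$$
Hence $\sigma\|(x',p')-(x,p)\|\le(1+\delta)\|(y',p')-\Phi(x,p)\|$. ■

Restricting a right inverse of $\Phi$ to the targets $(0,p)$ gives a selection of the multifunction (1). To rule out right inverses of $\Phi$ it therefore suffices to rule out selections of $G$.

## 3 Implicit Function Theorems

We first treat a scalar residual and then reduce equations to that case. The constant $\sqrt2$ comes from the following substitute for Jensen's inequality. For a finitely supported probability measure $\mu$, write
$$b(\mu):=\int a\,d\mu(a),\qquad v(\mu):=\Big(\int\|a-b(\mu)\|^2d\mu(a)\Big)^{1/2}.$$

**Lemma 3.1.** *Let $f$ be $L$-Lipschitz on $\Omega$ and satisfy $(S_\sigma)$, where $0<\sigma<L$. Put $\alpha:=\sqrt{L^2/\sigma^2-1}$. If $\mu$ is supported in $\Omega$ and $B_{v(\mu)/\alpha}(b(\mu))\subset\Omega$, then*
$$f(b(\mu))\le\int f\,d\mu+\sigma\alpha\,v(\mu). \tag{4}$$

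**Proof.** Write $b=b(\mu)$, $v=v(\mu)$ and $t=v/\alpha$. We may assume that $f(b)>0$ and $v>0$. For $u\in B_t(b)$,
$$f(u)\le\int f\,d\mu+L\Big(\int\|u-a\|^2d\mu(a)\Big)^{1/2}\le\int f\,d\mu+L\sqrt{t^2+v^2}.$$
By Lemma 2.4(b), the supremum of the left side is at least $f(b)+\sigma t$. Finally, $L\sqrt{t^2+v^2}-\sigma t=\sigma\alpha v$. ■

Note that $\alpha<1$ exactly when $L<\sqrt2\,\sigma$. The restriction $L>\sigma$ is harmless, since $L$ can be increased.

**Theorem 3.2.** *Let $\Omega$ be an open ball around $\bar x\in X$ and let $f:\Omega\times P\to[0,\infty)$ be continuous. Suppose that*

(i) *$f(\bar x,\bar p)=0$;*

(ii) *every $f(\cdot,p)$ is $L$-Lipschitz and satisfies $(S_\sigma)$;*

(iii) *$\kappa:=L/\sigma\in(1,\sqrt2)$.*

*Put $\alpha:=\sqrt{\kappa^2-1}$. Then:*

(a) *For each $\theta\in(\alpha,1)$ there are neighborhoods $W$ of $\bar x$ and $V$ of $\bar p$ and a continuous mapping $s:W\times V\to\Omega$ such that*
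$$f(s(x,p),p)=0,\qquad\|s(x,p)-x\|\le\frac{f(x,p)}{\sigma(1-\theta)}.$$

(b) *Suppose also that $\dim X<\infty$ and that $f$ is Lipschitz in $p$, uniformly in $x$. Then near $\bar p$ there is a $\beta$-Hölder mapping $s$ with $f(s(p),p)=0$ and $s(\bar p)=\bar x$. The exponent $\beta>0$ depends only on $\kappa$, and $\beta\ge1-18(\kappa^2-1)$.*

**Proof.** We may assume that $\sigma=1$ and $\bar x=0$. Fix $r>0$ with $B_{r+r/\alpha}(0)\subset\Omega$ and put $K:=B_r(0)$. Then (4) holds for every $f(\cdot,p)$ and every $\mu$ supported in $K$.

(a) Choose $k>1$ and $\zeta\in(k\alpha,1)$ with $k/(1-\zeta)\le1/(1-\theta)$. Choose open neighborhoods $W,V$ such that $\|x\|+f(x,p)/(1-\theta)<r$ on $W\times V$. Let $Z$ be the set of $z=(x,p)\in W\times V$ with $f(z)>0$.

Starting from $s_0(z)=x$, we construct continuous mappings $s_n:Z\to K$ with
$$f(s_n(z),p)\le\zeta^nf(z),\qquad\|s_{n+1}(z)-s_n(z)\|\le k\zeta^nf(z). \tag{5}$$
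Given $s_0,\dots,s_n$, we have $\|s_n(z)\|+k\zeta^nf(z)<r$. By Lemma 2.4(a), the open sets
$$O_a:=\{z\in Z:\ \|a-s_n(z)\|<k\zeta^nf(z),\ \ f(a,p)<(\zeta-k\alpha)\zeta^nf(z)\},\qquad a\in K,$$
cover $Z$. Take a locally finite partition of unity $(\varphi_a)$ subordinate to this cover and set $s_{n+1}(z):=\sum_a\varphi_a(z)a$.

The second inequality in (5) is clear. The measure $\mu$ with weights $\varphi_a(z)$ has $v(\mu)\le k\zeta^nf(z)$, so (4) gives $f(s_{n+1}(z),p)\le\zeta^{n+1}f(z)$. This completes the induction.

The sequence converges uniformly on $Z$ to a mapping $s$ with the required properties. Put $s(x,p):=x$ outside $Z$. The estimate for $\|s(x,p)-x\|$ makes this extension continuous.

(b) *1. A Lipschitz correction step.* Fix $\tau\in(\alpha^2,1)$ and numbers $\alpha/\sqrt\tau<\theta_0<\theta<1$. Define $M>0$ by $\alpha^2+1/M=\tau\theta_0^2$. For $z\in K$ set
$$Q_p(z):=\inf\Big\{v(\mu)^2+M\int f(a,p)^2d\mu(a):\ \operatorname{supp}\mu\subset K,\ b(\mu)=z\Big\}.$$
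By (4) and the Cauchy–Schwarz inequality,
$$f(z,p)^2\le\tau\theta_0^2\,Q_p(z). \tag{6}$$

The function $Q_p+\|\cdot\|^2$ is the convex envelope on $K$ of $\|\cdot\|^2+Mf(\cdot,p)^2$. It is lower semicontinuous, since the convex hull of a compact set in finite dimensions is compact. Hence $\|\cdot\|^2+\tau Q_p$ is the sum of $(1-\tau)\|\cdot\|^2$ and a lower semicontinuous convex function. Consequently the minimum
$$E_p(x):=\min_{z\in K}\big(\|z-x\|^2+\tau Q_p(z)\big),\qquad x\in X,$$
is attained at a unique point $T_p(x)$. By strong convexity, $T_p$ is Lipschitz with constant $\Lambda:=1/(1-\tau)$, and $\nabla E_p(x)=2(x-T_p(x))$.

Let $d_p(x)$ be the distance from $x$ to the set of zeros of $f(\cdot,p)$ in $K$. Since $Q_p$ vanishes on that set, $E_p\le d_p^2$. Together with (6) this gives
$$\|T_p(x)-x\|\le d_p(x),\qquad f(T_p(x),p)\le\theta_0d_p(x). \tag{7}$$
In particular $T_{\bar p}(0)=0$.

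Below, $C$ denotes constants independent of $x,p,q,n$. The number $\sqrt{E_p(x)}$ is the infimum over $\mu$ of the Euclidean norm of
$$\big(\|b(\mu)-x\|,\ \sqrt\tau\,v(\mu),\ \sqrt{\tau M}\,\|f(\cdot,p)\|_{L^2(\mu)}\big).$$
Therefore
$$\big|\sqrt{E_p(x)}-\sqrt{E_q(x)}\big|\le C\rho(p,q). \tag{8}$$

*2. Iteration.* Choose $\varepsilon>0$ with $2\varepsilon/(1-\theta)<r$, and put
$$V:=\{p:f(0,p)<\varepsilon\},\qquad\eta_n:=\frac{(\theta-\theta_0)\varepsilon\theta^n}{2L\Lambda}.$$
Fix a smooth probability density supported in $B_1(0)$ and let $\chi_n$ be its rescaling to $B_{\eta_n}(0)$. The mapping
$$S_{n,p}(x):=(T_p*\chi_n)(x)-(T_{\bar p}*\chi_n)(0)$$
is $\Lambda$-Lipschitz and differs from $T_p$ by at most $2\Lambda\eta_n$.

For $p\in V$ let $x_0(p):=0$ and $x_{n+1}(p):=S_{n,p}(x_n(p))$. We claim that
$$f(x_n(p),p)\le\varepsilon\theta^n,\qquad\|x_{n+1}(p)-x_n(p)\|\le2\varepsilon\theta^n. \tag{9}$$
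Suppose that the first inequality holds at $n$ and the second holds at all smaller indices. Then $\|x_n(p)\|+2\varepsilon\theta^n<r$, so Lemma 2.4(a) gives $d_p(x_n(p))\le\varepsilon\theta^n$. Now (7) yields the second inequality at $n$, and also
$$f(x_{n+1}(p),p)\le\theta_0\varepsilon\theta^n+2L\Lambda\eta_n=\varepsilon\theta^{n+1}.$$
This proves (9). Thus $x_n(p)$ converges to a zero $s(p)$ of $f(\cdot,p)$. Since $S_{n,\bar p}(0)=0$, we have $s(\bar p)=0$.

*3. The exponent.* Let $p,q\in V$ and $\delta:=\rho(p,q)$. As $s$ is bounded, we may assume that $0<\delta\le1$. We have $T_p-T_q=-\frac12\nabla(E_p-E_q)$. Moving the derivative onto $\chi_j$ and using (8), we obtain
$$\|S_{j,p}(x)-S_{j,q}(x)\|\le\frac C{\eta_j}\sup_{B_{\eta_j}(x)}|E_p-E_q|\le\frac{C\delta}{\eta_j}\big(d_p(x)+\eta_j+\delta\big).$$
At $x=x_j(p)$ this is at most $C\delta$, provided that $\delta\le\theta^j$.

Choose $n\ge0$ with $(\theta/\Lambda)^{n+1}<\delta\le(\theta/\Lambda)^n$. For $j<n$,
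$$\|x_{j+1}(p)-x_{j+1}(q)\|\le\Lambda\|x_j(p)-x_j(q)\|+C\delta.$$
Iterating this inequality and using (9) for the remaining steps, we get
$$\|s(p)-s(q)\|\le C\Lambda^n\delta+C\theta^n\le C\delta^\beta,\qquad\beta:=\frac{\log(1/\theta)}{\log(\Lambda/\theta)}.$$

If $\alpha^2\le1/18$, take $\tau=9\alpha^2$ and $\theta=1/e$. Then $\beta\ge1-\log\Lambda\ge1-18\alpha^2$. For larger $\alpha$, any admissible $\tau$ and $\theta$ will do. ■

The next lemma is a two-sided, single-valued counterpart of [11, Lemma 3.5].

**Lemma 3.3.** *Let $Y$ be a Banach space with a Fréchet-smooth Lipschitz bump function and let $h:\Omega\to Y$ be Lipschitz. Suppose that $\|x^*\|\ge\sigma\|y^*\|$ whenever $h(x)\ne0$ and $x^*\in D^*h(x)(y^*)$. Then $\|h\|$ satisfies $(S_\sigma)$.*

**Proof.** Let $h(x)\ne0$, let $e=\pm1$, and let $g$ be a $C^1$ function such that $e\|h\|-g$ has a local minimum at $x$. Then
$$(u,y)\mapsto e\|y\|-g(u)+\delta_{\operatorname{Graph}h}(u,y)$$
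has a local minimum at $(x,h(x))$.

Every Fréchet subgradient of $e\|\cdot\|$ at a nonzero point has norm one, by the Lipschitz bound and differentiation along the ray. Hence for small $\varepsilon>0$, Theorem 2.2 gives $u$ with $h(u)\ne0$ and $u^*\in D^*h(u)(y^*)$ such that $\|u^*-g'(x)\|<\varepsilon$ and $\|y^*\|>1-\varepsilon$. Thus $\|g'(x)\|\ge\sigma(1-\varepsilon)-\varepsilon$. Let $\varepsilon\to0$. ■

Applying Theorem 3.2 to $f=\|F\|$ on a product neighborhood, we obtain the following.

**Theorem 3.4.** *Let $X$ be a Hilbert space, $Y$ a Banach space with a Fréchet-smooth Lipschitz bump function, and $U\subset X\times P$ an open set. Let $F:U\to Y$ be continuous and suppose that*

(i) *$F(\bar x,\bar p)=0$ for some $(\bar x,\bar p)\in U$;*

(ii) *$F$ is $L$-Lipschitz in $x$;*

(iii) *$\|x^*\|\ge\sigma\|y^*\|$ whenever $F(x,p)\ne0$ and $x^*\in D^*F(\cdot,p)(x)(y^*)$;*

(iv) *$\kappa:=L/\sigma\in(1,\sqrt2)$.*

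*Then for each $\theta\in(\sqrt{\kappa^2-1},1)$ there is a continuous mapping $s$, defined near $(\bar x,\bar p)$, with*
$$s(x,p)\in G(p),\qquad\|s(x,p)-x\|\le\frac{\|F(x,p)\|}{\sigma(1-\theta)}.$$
*In particular, $s(\bar x,\cdot)$ is a continuous selection of $G$ taking the value $\bar x$ at $\bar p$. If $\dim X<\infty$ and $F$ is Lipschitz in $(x,p)$, there is also a Hölder selection near $\bar p$ taking this value, with the exponent of Theorem 3.2(b).*

Condition (iii) is the coderivative condition of [11, Theorem 3.6], specialized to a continuous single-valued mapping. For right inverses no assumption on $Y$ is needed.

**Corollary 3.5.** *Let $\Phi$ map a neighborhood of $\bar x\in X$ into a Banach space, and let $\operatorname{cond}(\Phi,\bar x)<\kappa$ for some $\kappa\in(1,\sqrt2)$. Then $\Phi$ has a continuous right inverse near $\Phi(\bar x)$ which sends $\Phi(\bar x)$ to $\bar x$. If $\dim X<\infty$, it can be chosen Hölder with the exponent of Theorem 3.2(b).*

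**Proof.** Choose constants with $L/\sigma=\kappa$ that are valid near $\bar x$, and put $f(x,y):=\|\Phi(x)-y\|$. If $f(x,y)>0$, covering allows us to move $\Phi(x)$ both toward and away from $y$ at any rate less than $\sigma$. Hence (3) holds, and Theorem 3.2 applies. ■

**Example 3.6.** Theorem 3.4 fails for $\kappa=\sqrt2$. Take $X=P=\mathbb C$ and $Y=\mathbb R$. Let $\pm a$ be the solutions of $a^2=p|p|$ and put
$$F(x,p):=\min_{-1\le t\le1}\big(\sqrt2\,|x-ta|+(1-|t|)|a|\big).$$
This function does not depend on the sign of $a$. It is continuous, it is $\sqrt2$-Lipschitz in $x$, and $G(p)=\{a,-a\}$. There is no continuous selection near $0$, since there is no continuous square root on a circle around $0$.

We check (3) with $\sigma=1$ where $F>0$, which implies condition (iii). The case $a=0$ is clear, so by rotation and scaling let $a=1$. For $x=u+iv$,
$$F=\begin{cases}1-|u|+|v|,&|u|+|v|<1,\\ \sqrt2\,d(x,\{-1,1\}),&|u|+|v|\ge1.\end{cases}$$
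In the first region, increasing $|v|$ or $|u|$ gives the rates $1$ and $-1$.

In the second region, moving toward a nearest zero decreases $F$ at rate at least $\sqrt2$, because $F\le\sqrt2\,d(\cdot,\{-1,1\})$ everywhere. If $|u|\ge1$, moving directly away from that zero increases $F$ at rate $\sqrt2$. If $|u|<1$, increasing $|v|$ increases $F$ at rate at least $1$, since $|v|\ge1-|u|$. ■

**Remark 3.7.** The mapping $x\mapsto xe^{i\varepsilon\log|x|}$ of $\mathbb C$ has ratio tending to $1$ as $\varepsilon\downarrow0$. Its limiting derivatives at $0$ occur in opposite pairs, so its Clarke Jacobian there contains the zero matrix. Thus Corollary 3.5 applies to mappings that violate the full rank condition.

## 4 Open Covering without a Continuous Right Inverse

The function in Example 3.6 is nonnegative, so it is not open at its zeros. We now show that the threshold remains $\sqrt2$ when covering is required everywhere.

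### 4.1 A level surface with a handle

For $x\in\mathbb R^3$ write $\Pi x:=(x_1,x_2)$. Consider the two interlocking curves
$$\Gamma_-:=\{x_2=0,\ x_3=1-|x_1|\},\qquad\Gamma_+:=\{x_1=0,\ x_3=|x_2|-1\}.$$

**Lemma 4.1.** *Let $0<\varepsilon\le1/8$ and $R:=e^{\pi/(2\varepsilon)}$. There is a $(\sqrt2+4\varepsilon,\,1-4\varepsilon)$-regular function $\psi$ on $\mathbb R^3$ such that $\psi(x)=x_3$ for $\|x\|\ge R$, $\psi<0$ on $\Gamma_-$, and $\psi>0$ on $\Gamma_+$.*

**Proof.** Let $g$ be the odd function with $g(t)=-t$ on $[0,1]$ and $g(t)=t-2$ on $[1,\infty)$. It is $1$-Lipschitz. Put
$$\varphi(x):=\min\{\pi/2,\ \varepsilon\log\max(1,\|x\|)\},$$
$$\psi(x):=\cos\varphi(x)\,\big(|x_2|-|x_1|+\varepsilon g(x_3)\big)+\sin\varphi(x)\,x_3.$$
Clearly $\psi(x)=x_3$ for $\|x\|\ge R$.

Fix $x$, write $a=\cos\varphi(x)$ and $b=\sin\varphi(x)$, and compare $\psi$ with
$$m(u):=a(|u_2|-|u_1|)+bu_3.$$
The Lipschitz constant of $m$ is $\sqrt{2a^2+b^2}\le\sqrt2$. With suitable signs, the derivatives of $m$ at $x$ in the unit directions $(0,\pm a,b)$ and $(\pm a,0,-b)$ are $1$ and $-1$.

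The pointwise Lipschitz constant of $\varphi$ at $x$ is at most $\varepsilon/\max(1,\|x\|)$. Hence that of $\psi-m$ at $x$ is at most
$$\varepsilon+\frac{\varepsilon}{\max(1,\|x\|)}\big(|x_1|+|x_2|+(1+\varepsilon)|x_3|\big)\le4\varepsilon.$$
So at every point $\psi$ has pointwise Lipschitz constant at most $\sqrt2+4\varepsilon$ and satisfies (3) with $\sigma=1-4\varepsilon$. This proves regularity.

Let $x\in\Gamma_-$. If $x_3\ge0$, then $\|x\|\le1$ and $\psi(x)=-|x_1|-\varepsilon x_3<0$. If $x_3<0$, then $|x_1|>1$ and $g(x_3)\le1$, so the factors multiplying $\cos\varphi$ and $\sin\varphi$ are both negative. The assertion on $\Gamma_+$ follows from $\psi(x_2,x_1,-x_3)=-\psi(x_1,x_2,x_3)$. ■

The two curves and a large horizontal circle are linked in the manner of the Borromean rings. The next lemma records the consequence we need.

**Lemma 4.2.** *Let $\psi$ and $R$ be as in Lemma 4.1. Let $B$ be a closed Euclidean ball of any finite dimension and let $s:B\to\psi^{-1}(0)$ be continuous. Then there is a continuous $u:B\to\mathbb R^2\setminus\{0\}$ with $\|u-\Pi s\|\le2R$ on $B$.*

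**Proof.** Identify $\mathbb R^2$ with $\mathbb C$ and consider
$$\Theta_1:=(|s_2|-1-s_3)+is_1,\qquad\Theta_2:=(|s_1|-1+s_3)+is_2.$$
These functions do not vanish, because $s$ avoids $\Gamma_+$ and $\Gamma_-$. Since $B$ is simply connected, they have continuous arguments $t_1,t_2:B\to\mathbb R$.

They cannot be positive reals at the same point, as this would require $s_1=s_2=0$, $s_3<-1$ and $s_3>1$. Thus $t:=(t_1,t_2)$ omits the lattice $(2\pi\mathbb Z)^2$.

Let $D:=\{p\in B:\|\Pi s(p)\|\ge R\}$. On $D$ we have $s_3=0$. Since $R>1$, each $\Theta_j$ is positive at the points of $D$ where it is real. Its principal argument $A_j$ is therefore continuous on $D$ and has the sign of $s_j$. Consequently $A:=(A_1,A_2)$ satisfies
$$\langle A,\Pi s\rangle>0\quad\text{on }D. \tag{10}$$

The mapping $t-A$ is continuous on $D$ with values in the lattice. So $D$ is a finite disjoint union of compact sets $D_m$ on which $A=t-m$ for a lattice point $m$. Each $t-m$ is nonzero on all of $B$, and hence has a continuous argument. By (10), $\Pi s$ has a continuous argument on each $D_m$, and therefore on $D$.

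Extend this argument to a continuous $\vartheta:B\to\mathbb R$ by Tietze's theorem, and put $u:=\max(R,\|\Pi s\|)e^{i\vartheta}$. On $D$ we have $u=\Pi s$. Elsewhere both mappings have norm at most $R$. ■

### 4.2 Moving the handle

A solution could avoid a moving handle by traveling alongside it. The next lemma shows that three different motions suffice to prevent this. Call $c\in\mathbb R^2$ an *unstable value* of a continuous $h:B\to\mathbb R^2$ if $h$ is a uniform limit of continuous mappings that omit $c$.

For $p=(p',p'')\in\mathbb R^2\times\mathbb R^2$ put
$$N_0p:=0,\qquad N_1p:=p',\qquad N_2p:=p''.$$

**Lemma 4.3.** *Let $B\subset\mathbb R^4$ be a closed ball of positive radius around $0$, let $h:B\to\mathbb R^2$ be continuous and let $\eta>0$. Then for some $k\in\{0,1,2\}$, some $c\in\mathbb Q^2$ is not an unstable value of $h_k:=h-\eta N_k$.*

**Proof.** Suppose the contrary. Fix $k$ and a rational $\gamma>0$. For each $c\in\gamma\mathbb Z^2$ choose a continuous $u_c$ omitting $c$ with $\|u_c-h_k\|<\gamma/8$. Choose also a continuous $\chi_c:B\to[0,1]$ which equals $1$ where $\|h_k-c\|\le\gamma/4$ and $0$ where $\|h_k-c\|\ge\gamma/3$.

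These cutoffs have disjoint supports, and only finitely many are nonzero. The mapping
$$h_k+\sum_c\chi_c\,(u_c-h_k)$$
is within $\gamma/8$ of $h_k$. It omits every $c\in\gamma\mathbb Z^2$, because it equals $u_c$ wherever $\|h_k-c\|\le\gamma/4$.

Tile the plane by squares of side $\gamma$ centered at these points, and project radially from each center to the boundary of its square. We obtain a continuous $g_k$ with $\|g_k-h_k\|<\gamma$ whose range lies in a countable union of lines.

Now put
$$H:=\eta^{-1}(g_0-g_1,\ g_0-g_2):B\to\mathbb R^4.$$
Its range lies in a countable union of affine subspaces of dimension at most three, so it has measure zero.

On the other hand, $\eta^{-1}(h_0-h_1,h_0-h_2)$ is the identity, so $\|H(p)-p\|\le3\gamma/\eta$. Let $\gamma$ be small and $y\in\frac12B$. Then $p\mapsto p-H(p)+y$ maps $B$ into itself and has a fixed point by Brouwer's theorem. Thus $H(B)\supset\frac12B$, a contradiction. ■

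**Theorem 4.4.** *Let $\kappa>\sqrt2$. There is a Lipschitz function $F:\mathbb R^3\times\mathbb R^5\to\mathbb R$ with $F(0,0)=0$ and the following properties.*

(a) *For some $L,\sigma$ with $L/\sigma<\kappa$, every $F(\cdot,\omega)$ is $(L,\sigma)$-regular. In particular, the coderivative bound in Theorem 3.4(iii) holds at all points, including the solutions.*

(b) *The implicit multifunction $G$ has no continuous selection on any neighborhood of $0$.*

(c) *The mapping $\Phi(x,\omega):=(F(x,\omega),\omega)$ is a Lipschitz quotient mapping of $\mathbb R^8$ onto $\mathbb R^6$ with ratio of constants less than $\kappa$. It satisfies $\operatorname{cond}(\Phi,0)=\sqrt2$ and has no continuous right inverse on any neighborhood of $0$.*

**Proof.** *1. Construction.* Write $\omega=(p,q)\in\mathbb R^4\times\mathbb R$. Fix a large integer $J\ge8$. For $j\ge J$, let $\psi_j$ and $R_j$ be given by Lemma 4.1 with $\varepsilon=1/j$, and put $q_j:=2^{-j}$. The intervals
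$$I_{j,n}:=\big(q_j(1+2^{-n}),\ q_j(1+2^{1-n})\big),\qquad j\ge J,\ n\ge1,$$
are pairwise disjoint. For fixed $j$ they shrink to $q_j$ as $n\to\infty$.

Let $(c_n,k_n)$ list each element of $\mathbb Q^2\times\{0,1,2\}$ infinitely often. For $q\in I_{j,n}$ define the position and size of a handle by
$$o_{j,n}(p):=(c_n+j^{-1}N_{k_n}p,\ 0),\qquad r(q):=\frac{d(q,\mathbb R\setminus I_{j,n})}{6jR_j},$$
and set
$$F(x,p,q):=r(q)\,\psi_j\Big(\frac{x-o_{j,n}(p)}{r(q)}\Big).$$
For all other $q$ set $F(x,p,q):=x_3$.

*2. The constants.* Write $\psi_j(x)=x_3+e_j(x)$. The function $e_j$ is $3$-Lipschitz and vanishes for $\|x\|\ge R_j$, so $|e_j|\le3R_j$. We claim that, for $0\le r'<r$,
$$|r\,e_j(w/r)-r'e_j(w/r')|\le6R_j(r-r'), \tag{11}$$
where the second term is read as $0$ if $r'=0$. This is clear if $r'=0$ or $\|w\|\ge rR_j$. Otherwise the left side is at most
$$3R_j(r-r')+3r'\|w\|\Big(\frac1{r'}-\frac1r\Big)\le6R_j(r-r').$$

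For $q\in I_{j,n}$ we have $F-x_3=r(q)\,e_j\big((x-o_{j,n}(p))/r(q)\big)$. This function is $3/j$-Lipschitz in $p$. By (11), it is $1/j$-Lipschitz in $q$ on the closure of $I_{j,n}$. Moreover, $F-x_3$ vanishes for $q$ outside the intervals.

Hence for each $j\ge J$, on the region $q<2q_j$, the functions $F(\cdot,p,q)$ are $(\sqrt2+4/j,\,1-4/j)$-regular and the functions $F(x,\cdot,\cdot)$ are $4/j$-Lipschitz. For $j=J$ these bounds hold globally. By Lemma 2.5, the corresponding ratio for $\Phi$ is at most
$$\frac{(\sqrt2+8/j)(1+4/j)}{1-4/j}.$$
Taking $J$ large gives (a) and the global bound in (c). Letting $j\to\infty$ gives $\operatorname{cond}(\Phi,0)\le\sqrt2$.

*3. Absence of selections.* Suppose that $s$ is a continuous selection of $G$ near $0$. Its domain contains $B\times[0,2q_j]$ for some closed ball $B$ around $0$ in $\mathbb R^4$ and some $j\ge J$. Put $h(p):=\Pi s(p,q_j)$.

Fix $(c,k)\in\mathbb Q^2\times\{0,1,2\}$ and let $n\to\infty$ through the indices with $(c_n,k_n)=(c,k)$. Let $m_n$ be the midpoint of $I_{j,n}$ and let $r_n:=r(m_n)$. The mapping
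$$p\mapsto\big(s(p,m_n)-o_{j,n}(p)\big)/r_n$$
sends $B$ into $\psi_j^{-1}(0)$. Lemma 4.2 gives a continuous nowhere vanishing $u_n$ with
$$\big\|c+r_nu_n(p)-\big(\Pi s(p,m_n)-j^{-1}N_kp\big)\big\|\le2R_jr_n\qquad(p\in B).$$

We have $r_n\to0$ and $m_n\to q_j$, and $s$ is uniformly continuous on $B\times[0,2q_j]$. So the mappings $c+r_nu_n$, which omit $c$, converge uniformly to $h-j^{-1}N_k$. Since $(c,k)$ was arbitrary, this contradicts Lemma 4.3.

This proves (b), and hence $\Phi$ has no continuous right inverse near $0$. Finally, Corollary 3.5 excludes $\operatorname{cond}(\Phi,0)<\sqrt2$. ■

## 5 The Hölder Exponent below the Threshold

We now replace the handle by a snowflake arc. The essential point is that bending through an angle $\theta$ changes the covering rate only by $O(\theta^2)$. This is the same order as the resulting loss in the Hölder exponent.

**Lemma 5.1.** *There is an absolute constant $C_1$ with the following property. For all sufficiently small $\theta>0$ there is a $(1,\,1-C_1\theta^2)$-regular function $\psi:\mathbb C\to\mathbb R$ such that:*

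(a) *With $\psi_r(x):=r\psi(x/r)$ and $\psi_0(x):=\operatorname{Im}x$, the function $r\mapsto\psi_r(x)$ is $2$-Lipschitz on $[0,\infty)$ for every $x$.*

(b) *If a $\beta$-Hölder path in $\psi^{-1}(0)$ joins $\{\operatorname{Re}x<-2\}$ to $\{\operatorname{Re}x>2\}$, then $\beta\le1-\theta^2/2$.*

**Proof.** *1. The curve.* Let $\theta\le10^{-3}$ and $\lambda:=1/(2\cos\theta)$. We define curves $\gamma_n:\mathbb R\to\mathbb C$, starting from $\gamma_0(t)=t$ and keeping $\gamma_n(t)=t$ outside $[0,1]$.

On each dyadic interval of length $2^{-n}$ in $[0,1]$, the curve $\gamma_n$ is affine and traces a segment of length $\lambda^n$. To obtain $\gamma_{n+1}$, replace each such segment by the two equal sides of an isosceles triangle with base angle $\theta$. Place the triangles on the left for even $n$ and on the right for odd $n$. Since $|\gamma_{n+1}-\gamma_n|\le\frac12\lambda^n\tan\theta$, the curves converge to a curve $\gamma$ with
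$$|\gamma-\gamma_n|\le2\theta\lambda^n. \tag{12}$$
Put $\Gamma:=\gamma(\mathbb R)$. Note that $\gamma([0,1])\subset B_2(0)$.

A new vertex has turning angle $\pm2\theta$. Later steps change this angle alternately by $2\theta$ and $-2\theta$. At $0$ and $1$ the changes are half as large. So all turning angles are at most $4\theta$ in absolute value. An arc of $\gamma_n$ of length at most $30\lambda^n$ contains at most $31$ vertices, and its direction therefore varies by at most $124\theta$.

Let $\ell_n(s,t)$ be the length of $\gamma_n$ between the parameters $s$ and $t$. Then $\ell_n\le\ell_{n+1}\le2\lambda\ell_n$. We claim that
$$\ell_n(s,t)\ge10\lambda^n\quad\Longrightarrow\quad|\gamma_n(s)-\gamma_n(t)|\ge9\lambda^n. \tag{13}$$
This is clear for $n=0$. If $\ell_n(s,t)\le30\lambda^n$, it follows from $\cos(124\theta)>0.9$. Otherwise $\ell_{n-1}(s,t)>15\lambda^{n-1}$, and induction gives
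$$|\gamma_n(s)-\gamma_n(t)|\ge(9-\tan\theta)\lambda^{n-1}\ge9\lambda^n.$$

By (12), the premise of (13) also implies $|\gamma(s)-\gamma(t)|\ge8\lambda^n$. Since $\ell_n(s,t)\ge|s-t|$ for all $n$, the curve $\gamma$ is injective.

*2. Midpoints.* There is an absolute constant $C_0$ such that
$$d\big(\tfrac12(a+a'),\Gamma\big)\le C_0\theta|a-a'|\qquad(a,a'\in\Gamma). \tag{14}$$
Indeed, let $a=\gamma(s)$ and $a'=\gamma(t)$ be distinct. If $|a-a'|>1$, use (12) with $n=0$. Otherwise choose $n$ with $\lambda^{n+1}<|a-a'|\le\lambda^n$. By Step 1, $\ell_n(s,t)<10\lambda^n$. The bound on directions shows that the arclength midpoint of this arc of $\gamma_n$ is within $1240\,\theta\lambda^n$ of the midpoint of its chord. Now (14) follows from (12) and $\lambda^n<2|a-a'|$.

*3. The signed distance.* By the Jordan curve theorem on the sphere, $\mathbb C\setminus\Gamma$ has two components, each with boundary $\Gamma$. Outside $B_2(0)$ they coincide with the upper and lower half-planes. Let $\psi$ be the signed distance to $\Gamma$, positive on the upper component. It is $1$-Lipschitz.

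Let $d:=d(x,\Gamma)>0$ and let $a,a'$ be nearest points to $x$ in $\Gamma$. Their midpoint is within $d-|a-a'|^2/(8d)$ of $x$. By (14), $|a-a'|\le8C_0\theta d$. The directional derivative of $d(\cdot,\Gamma)$ at $x$ in the direction $(x-a)/d$ is the following minimum over nearest points $a'$:
$$\min_{a'}\frac{\langle x-a,x-a'\rangle}{d^2}=\min_{a'}\Big(1-\frac{|a-a'|^2}{2d^2}\Big)\ge1-32C_0^2\theta^2=:\sigma.$$
In the opposite direction the derivative is $-1$. We take $\theta$ so small that $\sigma>0$. Thus $\psi$ satisfies (3) off $\Gamma$.

Now let $x\in\Gamma$. Apply Lemma 2.4(b) to $\max(\psi,0)$ and $\max(-\psi,0)$ at points of the two components tending to $x$. This gives $\max_{B_t(x)}(\pm\psi)\ge\sigma t$ for all $t>0$. So (3) holds on $\Gamma$ as well, and $\psi$ is $(1,\sigma)$-regular.

*4. Properties (a) and (b).* The Hausdorff distance between $r\Gamma$ and $r'\Gamma$ is at most $2|r-r'|$, where we read $0\Gamma$ as $\mathbb R$. Hence $r\mapsto|\psi_r(x)|$ is $2$-Lipschitz. Also $r\mapsto\psi_r(x)$ is continuous on $[0,\infty)$, because $\psi$ has the sign of $\operatorname{Im}x$ outside $B_2(0)$. A continuous function on an interval whose absolute value is $2$-Lipschitz is itself $2$-Lipschitz. This proves (a).

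The mapping $\gamma$ is a homeomorphism onto $\Gamma$. So a path as in (b), parametrized by $[0,1]$, makes its first visits to the points $\gamma(k2^{-n})$, $0\le k\le2^n$, in order. Consecutive points are $\lambda^n$ apart, and some consecutive pair is visited within time $2^{-n}$. Hence $\lambda^n\le C2^{-n\beta}$ for all $n$, which gives
$$\beta\le1+\log_2\cos\theta\le1-\theta^2/2.\qquad■$$

**Theorem 5.2.** *There is an absolute constant $c_0>0$ such that, for every $\kappa\in(1,\sqrt2)$, there is a Lipschitz function $F:\mathbb R^2\times\mathbb R^2\to\mathbb R$ with $F(0,0)=0$ and the following properties.*

(a) *For some $\sigma>1/\kappa$, every $F(\cdot,\omega)$ is $(1,\sigma)$-regular. Moreover, $\Phi(x,\omega):=(F(x,\omega),\omega)$ is a Lipschitz quotient mapping of $\mathbb R^4$ onto $\mathbb R^3$ with ratio of constants less than $\kappa$.*

(b) *If $\beta>1-c_0(\kappa-1)$, then $G$ has no $\beta$-Hölder selection, and $\Phi$ has no $\beta$-Hölder right inverse, on any neighborhood of $0$.*

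**Proof.** Put $\theta^2:=2c_0(\kappa-1)$. If $c_0$ is a sufficiently small absolute constant, Lemma 5.1 applies and $\sigma:=1-C_1\theta^2>1/\kappa$. Choose $\delta>0$ with $(1+3\delta)^2/\sigma<\kappa$.

Write $\omega=(p,q)$ and $I_n:=(2^{-n},2^{1-n})$. Let $(b_n,k_n)$ list each element of $\mathbb Q\times\{0,1\}$ infinitely often. For $q\in I_n$ put
$$r(q):=\delta\,d(q,\mathbb R\setminus I_n),\qquad F(x,p,q):=\psi_{r(q)}(x-b_n-k_n\delta p).$$
For all other $q$ put $F(x,p,q):=\operatorname{Im}x$. Then $F$ is $(1,\sigma)$-regular in $x$ and $\delta$-Lipschitz in $p$. By Lemma 5.1(a), it is $2\delta$-Lipschitz in $q$. Lemma 2.5 gives (a).

Let $s$ be a $\beta$-Hölder selection of $G$ on a square around $0$. The function $s(\cdot,0)$ is real-valued, and $h(p):=s(p,0)-k\delta p$ is nonconstant for at least one $k\in\{0,1\}$. Choose $p_1,p_2$ and a rational $b$ with $h(p_1)<b<h(p_2)$.

Take $n$ with $(b_n,k_n)=(b,k)$ and let $m_n$ be the midpoint of $I_n$. Then
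$$p\mapsto\frac{s(p,m_n)-b-k\delta p}{r(m_n)}$$
is a $\beta$-Hölder path in $\psi^{-1}(0)$. For large $n$, its real part is below $-2$ at $p_1$ and above $2$ at $p_2$. Lemma 5.1(b) gives $\beta\le1-c_0(\kappa-1)$. The assertion about $\Phi$ follows by restriction. ■

Let $\beta^*(\kappa)$ be the supremum of those $\beta\in(0,1]$ for which every mapping $\Phi$ between finite dimensional Euclidean spaces with $\operatorname{cond}(\Phi,\bar x)\le\kappa$ has a $\beta$-Hölder right inverse near $\Phi(\bar x)$. Corollary 3.5, applied with ratios decreasing to $\kappa$, and Theorems 4.4 and 5.2 give the following.

**Corollary 5.3.** *For $1<\kappa<\sqrt2$ we have $\beta^*(\kappa)>0$ and*
$$c_0(\kappa-1)\le1-\beta^*(\kappa)\le44(\kappa-1).$$
*For $\kappa\ge\sqrt2$, the bound $\operatorname{cond}(\Phi,\bar x)\le\kappa$ does not guarantee even a continuous local right inverse.*

**Remark 5.4.** We have not determined the exact value of $\beta^*(\kappa)$ or the least dimensions possible in Theorem 4.4. In that theorem the value $\sqrt2$ is an infimum over neighborhoods of the origin. We do not know whether a Lipschitz quotient mapping between Euclidean spaces whose global constants satisfy $L=\sqrt2\,\sigma$ can fail to have a continuous local right inverse.
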